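# Mixed Strategies in Discontinuous Symmetric Vector Quasi-Equilibrium Problems: Ill-Posedness and a Sharp Bound for Systems

Claude

*Autonomous unpublished manuscript*

We construct a symmetric vector quasi-equilibrium problem on countable compact sets that satisfies the continuity hypotheses of Wang, Zhang, and Fang but has no Levitin-Polyak approximating sequence, even in mixed strategies. For systems with compact metric strategy sets, constant constraints, and normalized lower semicontinuous costs in a finite-dimensional space, mixed $1/e$-solutions always exist. The constant $1/e$ is optimal when the number of players is unrestricted.

## 1. Introduction

The symmetric vector quasi-equilibrium problem (for short (SVQEP)) is due to Fu [1], who proved its solvability for continuous proper quasiconvex mappings. Farajzadeh [2] relaxed these hypotheses, and Zhang [3] studied Levitin-Polyak well-posedness. Wang, Zhang, and Fang [4, Theorems 4 and 12] treated discontinuous mappings. They kept the convexity assumptions and replaced continuity by three conditions: lower semicontinuity, the existence of recovery sequences, and compactness of images.

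For continuous problems with constant constraints, convexity can be exchanged for randomization, by Glicksberg's theorem [5]. It is natural to ask whether this remains true, at least approximately, under the three conditions of [4].

The mixed-strategy theorems of Dasgupta and Maskin [6], Reny [7], and Monteiro and Page [8] do not answer this question. They restrict the discontinuity set, or require a security condition that holds uniformly or in the mixed extension. Radzik [9] obtained approximate pure equilibria for upper semicontinuous payoffs on a square under a strong form of quasiconcavity. With finitely additive strategies the theory is different [10]; all strategies here are countably additive.

The closest negative results are those of Carmona [11]. He gave quasiconcave games without approximate pure equilibria. He also observed that the zero-sum game of Sion and Wolfe [12], which has no value, is payoff secure and reciprocally upper semicontinuous. Its payoffs are not upper semicontinuous, however. No zero-sum example can have this property for both players, since it would then be continuous. We know of no earlier compact game with upper semicontinuous payoffs and no approximate mixed equilibria.

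In this paper, we construct such a game with two players and determine how large the failure can be with many players. Let $\varepsilon_N$ be the best accuracy that mixed strategies guarantee in normalized $N$-player problems with compact metric strategy sets, constant constraints, and the three conditions of [4]. We prove that

$$5\cdot10^{-6}\le\varepsilon_N\le\frac1e\quad(N\ge2),\qquad \varepsilon_N=\frac1e-O(N^{-1/8}).\tag{1}$$

The upper bound uses only lower semicontinuity, so the other two conditions give no improvement that is uniform in $N$. The two-player example also shows that the recovery condition cannot be removed from [4, Theorem 4], even for biaffine mappings and even if only approximate solutions are sought. We do not determine $\varepsilon_N$ for any fixed $N\ge2$.

The lower bounds are the main results. Every finite game has a mixed equilibrium, so the equilibria of finite truncations must be driven to infinity. We do this along a ray, an idea suggested by the Lipschitz maps without approximate fixed points of Lin and Sternfeld [13]. The logarithmic weights in Section 3 and the price payoffs in Section 5 come from minimax regret pricing, where Bergemann and Schlag [14] found the constant $1/e$. We also use two devices from complexity theory: passing to well-supported equilibria [15], and reading a signal from a large group of players [16].

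Section 2 contains definitions and two reductions. Section 3 proves the upper bound, Section 4 gives the two-player example, and Section 5 proves optimality.

## 2. Preliminaries

Let $Z\ne\{0\}$ be a finite-dimensional normed space, let $P\subset Z$ be a closed convex pointed cone, and fix $k_0\in\operatorname{int}P$. Let $C_1,\dots,C_N$ be nonempty compact metric spaces, and put $C=\prod_iC_i$. We consider mappings $f_i:C\to Z$ that are *normalized*, that is, $f_i(C)\subset P\cap(k_0-P)$. The problem is to find $x\in C$ such that

$$f_i(a,x_{-i})-f_i(x)\notin-\operatorname{int}P,\qquad\forall a\in C_i,\quad i=1,\dots,N.\tag{2}$$

For $N=2$ this is (SVQEP) with constant constraint maps. Conditions (2), (3), and (4) of [4, Theorem 4] then take the following form, which we use for all $N$ and impose for every $i$.

- **(A1)** If $x^n\to x$, then $\operatorname{dist}(f_i(x),f_i(x^n)-P)\to0$.
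- **(A2)** If $x\in C$ and $x^n_{-i}\to x_{-i}$, then there are $a_n\in C_i$ with $\operatorname{dist}(f_i(x),f_i(a_n,x^n_{-i})+P)\to0$.
- **(A3)** Every set $f_i(C_i,x_{-i})$ is compact.

Under (A1), $\ell\circ f_i$ is bounded and lower semicontinuous for each $\ell$ in the dual cone $P^*$. Since $P^*$ spans $Z^*$, the mapping $f_i$ is bounded and Borel.

Let $M_i$ be the set of Borel probability measures on $C_i$. It is convex, compact, and metrizable in the weak topology. We identify points with Dirac measures and put $M=\prod_iM_i$. The *mixed extension* of (2) has strategy sets $M_i$ and costs

$$F_i(\sigma)=\int f_i\,d(\sigma_1\otimes\dots\otimes\sigma_N).$$

*Definition 1.* For $\varepsilon\ge0$, a point $\sigma\in M$ is a *mixed $\varepsilon$-solution* of (2) if

$$F_i(\tau,\sigma_{-i})-F_i(\sigma)+\varepsilon k_0\notin-\operatorname{int}P,\qquad\forall\tau\in M_i,\quad i=1,\dots,N.\tag{3}$$

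A *Levitin-Polyak (LP) sequence* of the mixed extension is a sequence of mixed $\eta_n$-solutions with $\eta_n\to0$, as in [4, Definition 7].

*Definition 2.* A *game* is a family of upper semicontinuous payoffs $u_i:C\to[0,1]$. We write $U_i(\sigma)$ for the expected payoff. A point $\sigma\in M$ is an *$\varepsilon$-equilibrium* if $U_i(a,\sigma_{-i})\le U_i(\sigma)+\varepsilon$ for all $i$ and all $a\in C_i$. The game is called

- (i) *simple* if each $C_i$ is countable and each $u_i$ takes finitely many values;
- (ii) *saturated* if, for all $i$ and $x_{-i}$, some $a\in C_i$ satisfies $u_i(a,\cdot)=1$ on a neighborhood of $x_{-i}$.

The functions $U_i$ are upper semicontinuous on $M$ by the portmanteau theorem. A saturated game is payoff secure in the sense of [7].

**Lemma 3.** *(i) Assume (A1), and choose $\ell\in P^*$ with $\ell(k_0)=1$. Then $u_i=1-\ell\circ f_i$ defines a game whose $\varepsilon$-equilibria are mixed $\varepsilon$-solutions of (2).*

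*(ii) Given a game, the mappings $f_i=(1-u_i)k_0$ are normalized and satisfy (A1). Their mixed $\varepsilon$-solutions are exactly the $\varepsilon$-equilibria. If the game is simple and saturated, then (A2) and (A3) also hold.*

*Proof.* Part (i) holds because $\ell<0$ on $-\operatorname{int}P$.

In (ii), let $x^n\to x$. The point $(1-\max\{u_i(x^n),u_i(x)\})k_0$ belongs to $f_i(x^n)-P$ and tends to $f_i(x)$, which gives (A1). The two solution concepts agree because $tk_0\in-\operatorname{int}P$ exactly when $t<0$. In a saturated game we can choose $a_n$ with $f_i(a_n,x^n_{-i})=0$, and then the distance in (A2) is zero. In a simple game the sets in (A3) are finite. $\square$

**Lemma 4.** *Let $\Gamma$ be a simple $N$-player game, and let $K\ge2$ be an integer.*

*(i) If $N=2$, there is a simple saturated two-player game in which every $\varepsilon$-equilibrium yields a $(4\varepsilon+1/K)$-equilibrium of $\Gamma$.*

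*(ii) There is a simple saturated game with $N+2K$ players in which every $\varepsilon$-equilibrium with $\varepsilon<1/2$ yields an $(\varepsilon+(3/4)^K)$-equilibrium of $\Gamma$.*

*Proof.* (i) Player $i$, whose opponent is $j$, chooses $(x_i,c_i,g_i)\in C_i\times\{1,\dots,K\}^2$ and receives

$$\tfrac12\max\{u_i(x),\mathbf 1[g_i=c_j]\}+\tfrac12\mathbf 1[c_i\ne g_j].\tag{4}$$

This game is simple and saturated. Consider an $\varepsilon$-equilibrium. Player $j$ can replace $c_j$ by an independent uniform draw without changing the first term of his payoff. Hence $\Pr(g_i=c_j)\le1/K+2\varepsilon$. Player $i$ can replace $x_i$ by any $a\in C_i$ without changing the second term of his payoff. Hence

$$\mathbb E\,u_i(a,x_j)\le\mathbb E\,u_i(x)+\Pr(g_i=c_j)+2\varepsilon.$$

The laws of $x_1$ and $x_2$ therefore form the required equilibrium.

(ii) Add $K$ pairs of players, each pair playing matching pennies with payoffs $0$ and $1$. Let $c\in\{0,1\}^{2K}$ be their action profile. An original player $i$ now chooses $(x_i,g_i)\in C_i\times\{0,1\}^{2K}$ and receives $\max\{u_i(x),\mathbf 1[g_i=c]\}$. This game is simple and saturated.

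If an outcome of one pair had probability at least $3/4$, its loser would gain at least $1/2$ by switching. Thus, in an $\varepsilon$-equilibrium with $\varepsilon<1/2$, independence gives $\Pr(g_i=c)\le(3/4)^K$. It follows that

$$\mathbb E\,u_i(a,x_{-i})\le\mathbb E\,u_i(x)+(3/4)^K+\varepsilon,\qquad\forall a\in C_i.\qquad\square$$

## 3. Existence of Mixed Approximate Solutions

**Theorem 5.** *Assume that $f_1,\dots,f_N$ are normalized and satisfy (A1). Then (2) has a mixed $1/e$-solution.*

*Proof.* By Lemma 3(i), it suffices to find a $1/e$-equilibrium of a game. Fix a compatible metric $\varrho$ on $M$.

(I) *Construction.* For $0<t\le1$, the set

$$E_{i,t}=\{(a,\pi)\in C_i\times M:U_i(a,\pi_{-i})\ge t\}$$

is compact. For $\omega\in M$, choose $(a_{i,t}(\omega),\pi_{i,t}(\omega))\in E_{i,t}$ so that $\varrho(\pi_{i,t}(\omega),\omega)$ is minimal. If $E_{i,t}$ is empty, choose $a_{i,t}(\omega)$ arbitrarily. For an integer $k\ge1$, put $t_l=e^{-l/k}$ and define $b^k:M\to M$ by

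$$b_i^k(\omega)=\frac1k\sum_{l=0}^{k-1}\delta_{a_{i,t_l}(\omega)}.\tag{5}$$

Cover $M$ by finitely many open balls of radius $1/k$ with centers $\omega_s$, and let $(\psi_s)$ be a subordinate partition of unity. The continuous map $\sigma\mapsto\sum_s\psi_s(\sigma)b^k(\omega_s)$ takes values in a polytope contained in $M$. By Brouwer's theorem it has a fixed point $\sigma^k$. Thus $\sigma^k$ is a convex combination of points $b^k(\omega)$ with $\varrho(\omega,\sigma^k)<1/k$. Passing to a subsequence, assume that $\sigma^k\to\sigma$.

(II) *The limit is a $1/e$-equilibrium.* Fix $i$ and $a\in C_i$, and put $v=U_i(a,\sigma_{-i})$. We may assume that $v>1/e$. Let $h:C_i\to\mathbb R$ be continuous with $h>U_i(\cdot,\sigma_{-i})$. In particular, $h>0$.

The set $\{(a',\pi):U_i(a',\pi_{-i})\ge h(a')\}$ is compact, and its projection on $M$ omits $\sigma$. Hence there is $r>0$ such that $U_i(\cdot,\pi_{-i})<h$ whenever $\varrho(\pi,\sigma)<r$.

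Let $\varrho(\omega,\sigma)<r/2$ and $0<t\le v$. Since $(a,\sigma)\in E_{i,t}$, we have $\varrho(\pi_{i,t}(\omega),\sigma)<r$. Therefore $h(a_{i,t}(\omega))>t$. Let $l_0\in\{0,\dots,k\}$ be the first index with $t_{l_0}\le v$. Since $t_l/k\ge t_l-t_{l+1}$,

$$\int h\,db_i^k(\omega)\ge\sum_{l=l_0}^{k-1}\frac{t_l}{k}\ge t_{l_0}-\frac1e\ge ve^{-1/k}-\frac1e.\tag{6}$$

For large $k$ in the subsequence, the same lower bound holds for $\int h\,d\sigma_i^k$. Thus $\int h\,d\sigma_i\ge v-1/e$. The upper semicontinuous function $U_i(\cdot,\sigma_{-i})$ is the limit of a decreasing sequence of such functions $h$. Hence $U_i(\sigma)\ge v-1/e$. $\square$

## 4. Ill-Posedness of the Mixed Extension of (SVQEP)

*Example 6.* The *positions* of player 1 are $0,2,4,\dots$, and those of player 2 are $1,3,5,\dots$. At each of his positions $p$, a player has two *arrow actions*, $p^\uparrow$ and $p^\downarrow$. Player 1 has a further action $r$, whose position is $0$. Each of these discrete action sets is compactified by one action $\infty$, whose position is $\infty$.

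A player's payoff depends on his own action and the opponent's position, as follows.

| Own action | Opponent at $p-1$ | At $p+1$ | At another finite position | At $\infty$ |
|---|---|---|---|---|
| $p^\uparrow$ | 58 | 56 | 0 | 0 |
| $p^\downarrow$ | 51 | 54 | 30 | 30 |

The action $r$ pays $44$ against every finite position and $60$ against $\infty$. The action $\infty$ pays $30$ against every finite position and $58$ against $\infty$.

These payoffs are upper semicontinuous, as three observations show. The payoff of a fixed action other than $\infty$ is constant against all sufficiently large finite positions, and is no smaller against $\infty$. Against a fixed finite position, all but finitely many actions pay at most $30$. Near $(\infty,\infty)$, all payoffs are at most $58$. After division by $60$, we obtain a simple game $\Gamma_0$.

**Lemma 7.** *The game $\Gamma_0$ has no $(1/28800)$-equilibrium.*

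*Proof.* We use the payoffs in $[0,60]$, so the tolerance is $1/480$. Suppose that such an equilibrium exists. For each player, the actions that yield more than $1/2$ less than a best reply have total probability at most $1/240$. Condition both strategies on the remaining actions. This changes the expected payoff of every action by at most $1/4$.

Let $V_i$ be the best-reply payoff of player $i$ in the new profile, and call an action *used* if it has positive probability. Then

$$\text{every action used by player }i\text{ yields at least }V_i-1.\tag{7}$$

Let $L_p$ and $R_p$ be the probabilities that the opponent is at $p-1$ and $p+1$. Then

$$p^\uparrow\text{ yields }58L_p+56R_p,\qquad p^\downarrow\text{ yields }30+21L_p+24R_p.\tag{8}$$

Call $p$ *heavy* if $L_p+R_p>1/2$. An arrow action at a position that is not heavy yields at most $42$. Two heavy positions of one player must have a common neighbor. Hence all his heavy positions lie in a pair $\{q-1,q+1\}$, where $q$ is a position of the opponent. Call a player *concentrated* if all his used positions lie in such a pair.

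(I) *The supports.* For player 1, the action $r$ always pays at least $2$ more than $\infty$, so $\infty$ is not used. Since $V_1\ge44$, his used arrow actions yield at least $43$ and have heavy positions. His position therefore lies in a set $\{0\}\cup\{q-1,q+1\}$.

It follows that one of $1^\downarrow$ and $q^\downarrow$ gives player 2 at least $40.5$. Every action used by player 2 thus yields at least $39.5$. So he does not use $\infty$, and each of his used positions is adjacent to a used position of player 1. Both supports are finite, and $r$ yields exactly $44$.

(II) *Suppose that some player is concentrated.* By (8), his opponent can obtain at least $56$. By (7), the opponent uses only actions yielding at least $55$. These are upward arrows at heavy positions, so the opponent is also concentrated. The same argument now applies to the first player.

Let $p$ be the lowest position used by either player. The action used there is $p^\uparrow$, with $L_p=0$ and $R_p>1/2$. It yields $56R_p$, whereas $(p+2)^\uparrow$ yields at least $58R_p$. The gain exceeds $1$, contrary to (7).

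(III) *Suppose that neither player is concentrated.* Then player 1 uses $r$, so $V_1\le45$. Player 2 uses a position that is not heavy, so $V_2\le43$.

If $p^\uparrow$ yields $y\le45$, then $L_p+R_p\ge y/58$, and switching to $p^\downarrow$ gains at least

$$30+\frac{21y}{58}-y\ge30-\frac{37\cdot45}{58}>1.$$

Hence no upward arrow is used.

Let $p$ be the highest position used by either player. Since player 2 is not concentrated, $p\ge3$. The action used there is $p^\downarrow$, with $R_p=0$. By (I), $30+21L_p\ge39.5$. The action $(p-2)^\downarrow$ yields at least $30+24L_p$. The gain is at least $3L_p\ge9.5/7>1$, again contrary to (7). $\square$

**Theorem 8.** *There exist countable compact metric spaces $C_1,C_2$ and normalized mappings $f_1,f_2$, each taking finitely many values, such that*

1. *(A1), (A2), and (A3) hold;*
2. *problem (2) has no mixed $\varepsilon$-solution for $\varepsilon\le5\cdot10^{-6}$;*
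3. *on the compact convex sets $M_1,M_2$, the mappings $F_1,F_2$ are biaffine, are proper $P$-quasiconvex in each variable, and satisfy (A1) and (A3).*

*In particular, the mixed extension has neither a solution nor an LP sequence.*

*Proof.* Apply Lemma 4(i) to $\Gamma_0$ with $K=10^5$. Since

$$4\cdot5\cdot10^{-6}+10^{-5}<1/28800,$$

the resulting simple saturated game has no $(5\cdot10^{-6})$-equilibrium.

Give each player $i$ one more isolated action $o_i$. It always pays him $0$, and it counts as a fixed old action $b_i$ in the opponent's payoff. The game remains simple and saturated. Moving the mass of each $o_i$ to $b_i$ does not lower either player's payoff and does not change the best-reply payoffs. Hence the enlarged game also has no $(5\cdot10^{-6})$-equilibrium.

Put $f_i=(1-u_i)k_0$. Lemma 3(ii) gives assertions 1 and 2.

The mapping $F_i=(1-U_i)k_0$ is biaffine and takes values in the totally ordered line $\mathbb Rk_0$. On a segment in either variable, it is bounded above by one of its endpoint values, which is proper $P$-quasiconvexity. It satisfies (A1) because $U_i$ is upper semicontinuous. Finally, $U_i(\cdot,\sigma_{-i})$ is affine, attains its maximum, and attains its minimum $0$ at $o_i$. Its range is a compact interval, which gives (A3). $\square$

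*Remark 9.* The mixed extension in Theorem 8 satisfies hypotheses (1), (2), (4), and (5) of [4, Theorem 4]. The underlying pure problem satisfies hypotheses (2), (3), and (4). Thus biaffinity cannot replace the recovery condition, and randomization cannot replace convexity. Since all values lie in $\mathbb Rk_0$, the example applies equally to infinite-dimensional ordered spaces.

## 5. Optimality of the Constant $1/e$

We construct groups of players that report a binary signal. In every approximate equilibrium, each signal is almost deterministic, even when the input to its group lies between the two switching thresholds. Randomization therefore cannot smooth out the jump in the signal.

**Lemma 10.** *Let $d\ge1$ be an integer, let $\gamma=(d/(d+1))^{d+1}$, and let $0\le\varepsilon<\gamma$. Put*

$$\theta=\frac{\gamma-\varepsilon}{9},\qquad\rho=\frac{\theta}{20(d+1)},\qquad n=\left\lceil\frac{2d+1}{\rho^3}\right\rceil.\tag{9}$$

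*Then there is a simple game with $(d+1)n$ players and no $\varepsilon$-equilibrium.*

*Proof.* Since $\gamma<1/e$, we have $\rho<0.002$ and $1-\varepsilon-2\rho>0.62$.

(I) *Auxiliary functions.* Put $q=d/(d+1)$ and $v_j=q^{d-j}$ for $0\le j\le d$. For a probability vector $\xi$ on $\{0,\dots,d\}$, define

$$Q_j(\xi)=v_j-\sum_{k\le j}v_k\xi_k,\qquad z_j(\xi)=\frac{Q_j(\xi)-\varepsilon}{\theta}.\tag{10}$$

Let $\lambda_j=(1-q)q^j$ for $j<d$, and let $\lambda_d=q^d$. Then $\sum_{j\ge k}\lambda_j=q^k$. In particular, these positive weights sum to $1$, and

$$\sum_{j=0}^d\lambda_jQ_j(\xi)=d(1-q)q^d+q^d-q^d=\gamma.\tag{11}$$

Let $\mathbb N=\{0,1,\dots\}$, and let $\overline{\mathbb N}=\mathbb N\cup\{\infty\}$ be its one-point compactification. For a probability measure $\mu$ on $\overline{\mathbb N}$, put

$$w(\mu)=\max_{m\in\mathbb N}\mu(\{m,m+1\}).$$

Let $\varphi$ equal $0$ on $[0,0.45]$, equal $1$ on $[0.55,1]$, and be affine in between. If $w(\mu)\ge0.55$, put $s(\mu)=\sum_{k\in\mathbb N}\varphi(\mu((k,\infty]))$. Whenever $\mu(\{m,m+1\})\ge0.55$, the terms with $k<m$ equal $1$ and those with $k>m$ vanish. Thus

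$$s(\mu)=m+\varphi(\mu((m,\infty]))\in[m,m+1].\tag{12}$$

For such $\mu$ and for $z\in\mathbb R$, define

$$\begin{aligned}\Delta(z)&=\max\{-2,\min\{2,z-7\}\},\\ \tau(\mu,z)&=\max\{0,s(\mu)+\Delta(z)\},\\ I(\mu,z)&=\{k\in\mathbb N:|k-\tau(\mu,z)|\le3/4\}.\end{aligned}\tag{13}$$

Finally, for arbitrary $\mu$, set

$$A(\mu,z)=\begin{cases}\{0\},&z<2,\\ \overline{\mathbb N},&z\ge2,\ w(\mu)<0.55,\\ \{0\}\cup I(\mu,z),&2\le z<4,\ w(\mu)\ge0.55,\\ I(\mu,z),&z\ge4,\ w(\mu)\ge0.55.\end{cases}\tag{14}$$

(II) *The game.* There are groups $0,1,\dots,d$, each with $n$ players. Members of group $0$ choose from $\{0,\dots,d\}$, and all other players choose from $\overline{\mathbb N}$. For a pure profile, let $\hat\xi$ be the empirical distribution of group $0$, and let $\hat\mu_j$ be that of group $j\ge1$. Put

$$J=\max\bigl(\{0\}\cup\{j\ge1:w(\hat\mu_j)<0.6\}\bigr).\tag{15}$$

A member of group $0$ who chooses $k$ receives $v_k\mathbf 1[k\le J]$. A member of group $j\ge1$ receives $1$ if his action belongs to $\hat A_j=A(\hat\mu_j,z_j(\hat\xi))$, and $0$ otherwise.

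We check upper semicontinuity. The vector $\hat\xi$ is a locally constant function of the profile. So are $\hat\mu_j(\{m,m+1\})$ and $\hat\mu_j((m,\infty])$ for each fixed $m$, since these subsets of $\overline{\mathbb N}$ are both open and closed. Hence $\{w(\hat\mu_j)\ge0.6\}$ is open, and $J$ is upper semicontinuous. The payoffs of group $0$ are nondecreasing in $J$, so they are upper semicontinuous too.

In the first, third, and fourth cases of (14), the set $\hat A_j$ is finite and, by (12), locally constant. The payoff is then locally constant. In the second case, the payoff has its largest possible value. We have therefore defined a simple game.

(III) *Concentration.* Suppose that an $\varepsilon$-equilibrium exists. Let $\xi$ and $\mu_j$ be the averages of the mixed strategies in the respective groups, and write $z_j=z_j(\xi)$. Call a group $j\ge1$ *clustered* if $w(\mu_j)\ge0.57$. For each clustered group, fix $m_j$ with $\mu_j(\{m_j,m_j+1\})\ge0.57$.

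Consider the masses of all single points under $\hat\xi,\hat\mu_1,\dots,\hat\mu_d$, together with $\hat\mu_j((m_j,\infty])$ for the clustered groups. Let $G$ be the event that all these quantities are within $\rho$ of their means.

By independence, the variances of the point masses in one group sum to at most $1/n$. Each tail mass has variance at most $1/n$. Chebyshev's inequality gives

$$\Pr(G^c)\le\frac{2d+1}{n\rho^2}\le\rho.\tag{16}$$

Call a profile *typical* if all these quantities are within $2\rho$ of their means. Since $1/n\le\rho$, a profile in $G$ remains typical after one player changes his action. At every typical profile,

$$|w(\hat\mu_j)-w(\mu_j)|<0.01,\qquad|z_j(\hat\xi)-z_j|\le0.1.\tag{17}$$

We shall use the following implication, in which $k^*$ and $B$ do not depend on the profile:

$$k^*\in\hat A_j\subset B\text{ at all typical profiles}\quad\Longrightarrow\quad\mu_j(B)>0.62.\tag{18}$$

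Indeed, a member of group $j$ obtains at least $1-\rho$ by deviating to $k^*$. His actual payoff is at most $\rho$ plus the probability that his action lies in $B$. That probability is therefore at least $1-\varepsilon-2\rho>0.62$. Averaging over the group proves (18).

(IV) *The signals.* We claim that, for $j\ge1$:

- (a) if $z_j\le1$, then group $j$ is clustered;
- (b) if group $j$ is clustered, then $w(\mu_j)>0.62$ and $z_j<9$.

If $z_j\le1$, then $\hat A_j=\{0\}$ at all typical profiles. Hence (a) follows from (18).

To prove (b), write $m=m_j$, $s=s(\mu_j)$, and $\tau=\tau(\mu_j,z_j)$. At a typical profile, $\hat\mu_j(\{m,m+1\})\ge0.55$. So (12) gives $|s(\hat\mu_j)-s|\le20\rho<0.1$. With (17), we obtain

$$|\tau(\hat\mu_j,z_j(\hat\xi))-\tau|\le0.2.$$

Let $k_\tau\in\mathbb N$ be a nearest integer to $\tau$, and let $H=\{k\in\mathbb N:|k-\tau|<1\}$. The set $H$ consists of at most two consecutive integers. At all typical profiles,

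$$k_\tau\in I(\hat\mu_j,z_j(\hat\xi))\subset H.\tag{19}$$

Suppose first that $z_j\le5$, so that $\tau=\max\{0,s-2\}$. Apply (18) with $B=\{0\}\cup H$, taking $k^*=0$ if $z_j\le3$ and $k^*=k_\tau$ otherwise. This gives $\mu_j(B)>0.62$.

If $s>2$, then $m\ge s-1>1$, and every $k\in H$ satisfies $k<s-1\le m$. Then $B$ is disjoint from $\{m,m+1\}$, which is impossible because $0.62+0.57>1$. Hence $s\le2$, $B=\{0\}$, and $w(\mu_j)>0.62$.

Suppose next that $z_j>5$. By (14) and (19), we may apply (18) with $k^*=k_\tau$ and $B=H$. Hence $w(\mu_j)\ge\mu_j(H)>0.62$. If $z_j\ge9$, then $\tau=s+2\ge m+2$, so $H$ is disjoint from $\{m,m+1\}$. This is again impossible, and (b) is proved.

(V) *The contradiction.* Let $J^*$ be the largest index $j\ge1$ of a group that is not clustered, with $J^*=0$ if there is none. By (b), no $w(\mu_j)$ lies in $[0.57,0.62]$. Thus (15) and (17) give $J=J^*$ at every typical profile.

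A member of group $0$ obtains at least $v_{J^*}-\rho$ by choosing $J^*$. The average actual payoff in this group is at most $\sum_{k\le J^*}v_k\xi_k+\rho$. Consequently,

$$Q_{J^*}(\xi)\le\varepsilon+2\rho\le\varepsilon+\theta,\tag{20}$$

that is, $z_{J^*}\le1$.

If $J^*\ge1$, this contradicts (a). If $J^*=0$, then (20) gives $Q_0(\xi)<\gamma$, while (b) gives $Q_j(\xi)<\varepsilon+9\theta=\gamma$ for all $j\ge1$. This contradicts (11). $\square$

**Theorem 11.** *Fix $(Z,P,k_0)$. Let $\varepsilon_N$ be the infimum of those $\varepsilon\ge0$ for which every normalized $N$-player problem (2) satisfying (A1), (A2), and (A3) has a mixed $\varepsilon$-solution. There is an absolute constant $c$ such that*

$$\max\left\{5\cdot10^{-6},\ \frac1e-cN^{-1/8}\right\}\le\varepsilon_N\le\frac1e,\qquad\forall N\ge2.\tag{21}$$

*The lower bounds already hold for countable compact strategy sets and mappings with finitely many values.*

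*Proof.* The upper bound is Theorem 5. Adding players with one action and zero cost preserves all hypotheses and does not create approximate solutions. Hence Theorem 8 gives the first lower bound.

For large $d$, apply Lemma 10 with $\varepsilon=\gamma-1/d$. Then $\rho^{-1}=180d(d+1)$, so the game has $O(d^8)$ players. Apply Lemma 4(ii) with $K=d$, followed by Lemma 3(ii). We obtain a problem satisfying (A1), (A2), and (A3), with at most $c_1d^8$ players for an absolute constant $c_1$. It has no mixed $\varepsilon'$-solution for

$$\varepsilon'=\gamma-\frac1d-\left(\frac34\right)^d.$$

Since $(d/(d+1))^d\ge1/e$, we have $\gamma\ge1/e-1/d$. Thus $\varepsilon'\ge1/e-3/d$ for large $d$. For large $N$, take $d=\lfloor(N/c_1)^{1/8}\rfloor$ and add players with one action. Increasing $c$ covers the remaining values of $N$. $\square$

By Lemma 3, the same proofs give the following statement for scalar games.

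**Corollary 12.** *Every game with finitely many players, compact metric action sets, and upper semicontinuous payoffs in $[0,1]$ has a mixed $1/e$-equilibrium. For every $\varepsilon<1/e$, some such game has no mixed $\varepsilon$-equilibrium. This game can be chosen payoff secure, with countable action sets and a number of players depending on $\varepsilon$.*
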